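\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb,enumerate}
\usepackage{hyperref}

\newcommand\eps{\varepsilon}
\newcommand\supp{\operatorname{supp}}
\newcommand\dist{\operatorname{dist}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\title[Quasi-polynomial concentration]{Inhomogeneous random walks with quasi-polynomial concentration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We prove an effective inverse Littlewood--Offord theorem for $n$-step inhomogeneous random walks in arbitrary groups. It applies, for large $n$, to concentration probabilities $\rho\ge n^{-A}$ with $2\le A\le c_\eps\log n/\log\log n$, provided that all atoms of the steps have mass at least $n^{-\eps/2}$. After a deterministic change of coordinates and the removal of at most $n^\eps$ steps, each remaining run of consecutive steps is controlled by $\exp(O_\eps(A^2\log A))$ translates of a coset nilprogression of rank $O_\eps(A^2\log A)$ and size at most $2/\rho$. The proof does not use the structure theorem for approximate groups.
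\end{abstract}

\maketitle

\section{Introduction}

Fix a group $G$, with identity $1$, and probability measures $\mu_1,\dots,\mu_n$ on $G$ with finite supports $A_1,\dots,A_n$. Throughout, $p_0>0$ is a number such that
\[
\mu_i(a)\ge p_0\qquad(1\le i\le n,\ a\in A_i).
\]
With the convolution $\mu*\mu'(g)=\sum_h\mu(h)\mu'(h^{-1}g)$, the concentration probability of the walk is
\[
\rho=\rho(\mu_1,\dots,\mu_n):=\|\mu_n*\dots*\mu_1\|_\infty .
\]

The classical case is $G=\mathbf R$ with $\mu_i$ uniform on $\{a_i,-a_i\}$. There Erd\H os \cite{E}, sharpening Littlewood and Offord \cite{LO}, proved $\rho=O(n^{-1/2})$ for non-zero $a_i$, and S\'ark\"ozy and Szemer\'edi \cite{SSz} proved $\rho=O(n^{-3/2})$ for distinct $a_i$.

\subsection{Non-abelian results}
Tiep and Vu \cite{TiV} obtained $\rho=O(\max\{1/s,n^{-1/2}\})$ for uniform steps $a_i^{\pm1}$, where the $a_i$ are complex matrices of order at least $s$. Nguyen \cite{Ng} studied the question in general groups, and Ju\v skevi\v cius and \v Semetulskis \cite{JS} found the optimal inequality there. In linear groups of bounded dimension, Becker and Breuillard \cite{BB} showed that $\rho$ is exponentially small unless the steps concentrate on cosets of virtually solvable subgroups.

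Our inverse theorem yields a forward bound in every group. Call a group $F$ \emph{$s$-tame} if there are subgroups $F_1\trianglelefteq F_2\trianglelefteq F$ with $|F_1|<s$, $[F:F_2]<s$ and $F_2/F_1$ nilpotent. For an interval $I=\{j+1,\dots,l\}$ write $A_I=A_l\cdots A_{j+1}$.

\begin{theorem}[forward bound for general groups]\label{thm:forward}
There are absolute constants $c,k_0,s_0>0$ with the following property. Let $k\ge k_0$, $s\ge s_0$ and $p_0\ge k^{-1/2}$. Suppose that $[1,n]$ contains $k$ disjoint intervals $I$ for which the group $\langle A_I^{-1}A_I\rangle$ is not $s$-tame. Then
\[
\rho\le\max\Big\{\frac2s,\ \exp\Big(-c\,\frac{\log^2k}{\log\log k}\Big)\Big\}.
\]
\end{theorem}

For instance, a group with a non-abelian simple quotient of order at least $s$ is not $s$-tame. A group that is not virtually nilpotent is not $s$-tame for any $s$.

\subsection{The inverse problem}
Tao and Vu \cite{TV} asked which walks have large $\rho$. For steps $\pm a_i$ in a torsion-free abelian group and $\rho\ge n^{-O(1)}$, most $a_i$ lie in a progression of bounded rank and size $O(1/\rho)$; see \cite{NgV}. The non-abelian substitute for a progression comes from \cite{BGT}.

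\begin{definition}[coset nilprogression]
The set $P=P(u_1,\dots,u_r;N_1,\dots,N_r)$ consists of the values of all words in which the letters $u_i^{\pm1}$ occur at most $N_i$ times in total, for each $i$. Its dilate $P_\lambda$ has side lengths $\lambda N_i$. Suppose that $H$ is a finite subgroup normalized by the $u_i$, and that $\langle H,u_1,\dots,u_r\rangle/H$ is nilpotent of step $s$. Then $HP$ is a \emph{coset nilprogression} of rank $r$ and step $s$.

Given also a finite non-empty set $X\subset G$, we say that $g$ is \emph{controlled by $(HP,X)$} if there is a permutation $\sigma$ of $X$ such that $g\in\sigma(x)HPx^{-1}$ for all $x\in X$.
\end{definition}

This notion of control is due to Tao \cite{Tao}, who treated homogeneous symmetric walks. The main theorem of \cite{Ng} concerns inhomogeneous walks with $\rho\ge n^{-A}$ and $p_0\ge n^{-\eps^3}$, where $A$ and $\eps$ are fixed. It asserts that, for $n^{1-O(\eps)}$ consecutive indices $i$, the sets $A_iA_i^{-1}$ are controlled by one pair $(HP,X)$. Here $|HP|=O(1/\rho)$, $|X|=O(1)$, and $P$ has bounded rank and step and is in the normal form of \cite{BGT}. The constants are ineffective. That statement needs a correction.

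\begin{example}\label{ex}
In the infinite dihedral group $\langle t,b\mid b^2=1,\ btb=t^{-1}\rangle$, let $\mu_i$ be uniform on $t^i\{1,b\}t^{-(i-1)}$. The walk ends uniformly on $t^n\{1,b\}$, so $\rho=1/2$. The elements $t^{2i}b\in A_iA_i^{-1}$ are distinct. Hence a set $XHPX^{-1}$ of bounded size contains only boundedly many of them.
\end{example}

Replacing $A_i$ by $g_i^{-1}A_ig_{i-1}$ never changes $\rho$, so an inverse theorem should allow this substitution. With it included, we can let the exponent $A$ grow almost as fast as $\log n$.

\begin{theorem}[inverse theorem in the quasi-polynomial range]\label{thm:main}
There is an absolute constant $c>0$ such that the following holds for $0<\eps<1$, $n\ge n_0(\eps)$ and every group $G$. Suppose that $p_0\ge n^{-\eps/2}$ and
\[
\rho\ge n^{-A},\qquad 2\le A\le c\,\eps^2\frac{\log n}{\log\log n}.
\]
Then there are $g_0,\dots,g_n\in G$ and a set $J\subset[1,n]$ with $|J|\le n^\eps$ such that every interval $I\subset[1,n]\setminus J$ admits a coset nilprogression $HP$ and a finite set $X$ with these properties:
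\begin{enumerate}
\item the rank and step of $HP$, and $\log|X|$, are $O_\eps(A^2\log A)$;
\item $|HP|\le|HP_{\lambda}|\le2/\rho$, where $\lambda=n^{\eps/15}$;
\item $g_i^{-1}ag_{i-1}$ is controlled by $(HP,X)$ for all $i\in I$ and $a\in A_i$.
\end{enumerate}
All constants are effective and independent of $A$ and $G$.
\end{theorem}

Thus the range $\rho\ge n^{-O(1)}$ becomes $\rho\ge\exp(-c_\eps\log^2n/\log\log n)$, and the dependence on $A$ is explicit. The theorem describes all but $n^\eps$ of the steps, and some interval $I$ has length at least $n^{1-\eps}/3$. We do not assert that $P$ is in normal form; we bound a large dilate of it instead. For fixed $A$, normal form is available with ineffective constants (Remark \ref{rem:normal}).

The closest other work concerns growth in groups. Shalom and Tao \cite{ST} proved that $|S^R|\le R^d$, for one large $R$, forces $\langle S\rangle$ to be virtually nilpotent when $d\le c(\log\log R)^c$. Quasi-polynomial forms of the theorem of Breuillard, Green and Tao \cite{BGT} have recently appeared in \cite{Q1,Q2}. The resulting criterion \cite[Corollary 1.5]{Q1} allows $d$ to be a very small power of $\log R$. The same paper reports a companion result giving a growth gap of the shape $\exp(c\log^2R)$. Virtual nilpotence by itself does not yield (1) and (2), and it carries no information when $G$ is finite.

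For the uniform measure on a generating set $S\ni1$ we have $\rho\ge1/|S^n|$. So Theorem \ref{thm:forward} gives a growth gap $\exp(c\log^2n/\log\log n)$. This is slightly weaker than the reported gap, and we do not claim it as new. By the same observation, extending Theorem \ref{thm:main} to a range with $A/\log n\to\infty$ would improve the reported gap.

\subsection{Method of proof}
There are four steps.
\begin{enumerate}
\item We turn the steps of the walk into almost periods of one measure. The $\ell^2$ identity used here is also the starting point in \cite{Tao,Ng}.
\item After smoothing the measure, we show that all its almost periods act approximately on a Euclidean space of dimension $O(A)$. Harmonic functions were used for such a purpose by Kleiner \cite{Kl}, Shalom and Tao \cite{ST} and Ozawa \cite{Oz}; see also \cite{Q3} for a sharp dimension bound for Lipschitz harmonic functions. We bound the dimension by examining the maximum of a Gaussian process, in the spirit of the Alexandrov--Bakelman--Pucci method.
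\item Elements acting almost trivially lie in a coset nilprogression. We adapt the Gleason lemmas of \cite[Section 8]{BGT}, with losses polynomial in the logarithm of the covering number, and Gromov's short bases \cite{Gr}.
\item The covering number obtained is $A^{O(A^2)}$. This can be much larger than $n$, so the usual pigeonhole argument does not give a subgroup of finite index. We pass to a quotient in which short words have small order, and induct on $A$.
\end{enumerate}

{\bf Notation.} The group $G$ acts on the real space $\ell^2(G)$ by $(gf)(x)=f(g^{-1}x)$. We write $\|\cdot\|$ for the $\ell^2$ norm and for operator norms, and $[g,h]=g^{-1}h^{-1}gh$. A \emph{length function} is a symmetric subadditive map $G\to[0,\infty)$ vanishing at $1$. Implied constants are absolute unless indicated.

Sections \ref{sec:1}--\ref{sec:4} carry out the four steps. Section \ref{sec:forward} proves Theorem \ref{thm:forward}.

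\section{Proof of Theorem \ref{thm:main}: first step}\label{sec:1}

For $f\in\ell^2(G)$ put
\[
E(f,\delta):=\{g\in G:\|gf-f\|\le\delta\}.
\]
This set is symmetric, and $E(f,\delta)E(f,\delta')\subset E(f,\delta+\delta')$. For a finitely supported probability measure $\mu$ let
\[
\Sigma(\mu):=E(\mu,\|\mu\|)=\{g:\langle g\mu,\mu\rangle\ge\|\mu\|^2/2\}.
\]
Since $\sum_g\langle g\mu,\mu\rangle=1$, we have
\begin{equation}\label{eq:Sigma}
|\Sigma(\mu)|\le2\|\mu\|^{-2},\qquad \Sigma(\mu)\subset(\supp\mu)(\supp\mu)^{-1}.
\end{equation}

\begin{lemma}\label{lem:periods}
Let $m\ge1$. There are $g_0,\dots,g_n\in G$ and $J\subset[1,n]$ with
\[
|J|\le1+18m^2p_0^{-1}\log(1/\rho)
\]
such that the following holds. For each interval $I\subset[1,n]\setminus J$ there is a finitely supported probability measure $\mu$ with $\|\mu\|^2\ge\rho$ and
\[
g_i^{-1}A_ig_{i-1}\subset E(\mu,\|\mu\|/m)\qquad(i\in I).
\]
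\end{lemma}

\begin{proof}
Let $f_k=\mu_k*\dots*\mu_1$, with $f_0$ the point mass at $1$. For any probability measure $\pi$,
\begin{equation}\label{eq:variance}
\sum_g\pi(g)\|gf-\pi*f\|^2=\|f\|^2-\|\pi*f\|^2 .
\end{equation}
In particular $\|f_k\|$ is non-increasing. Let $k_*$ be the largest $k\le n$ with $\|f_k\|^2\ge\rho$, and set $\gamma=p_0/(9m^2)$. Put into $J$ every $k\in[1,k_*]$ at which the integer $\lfloor\gamma^{-1}\log\|f_k\|^{-2}\rfloor$ exceeds its value at $k-1$. There are at most $\gamma^{-1}\log(1/\rho)$ such indices.

Let $\{j+1,\dots,l\}$ be a maximal interval in $[1,k_*]\setminus J$. Then $\|f_j\|^2-\|f_l\|^2\le\gamma\|f_j\|^2$. For $j\le k\le l$, identity \eqref{eq:variance} with $\pi=\mu_k*\dots*\mu_{j+1}$ provides $g_k$ with $\|g_kf_j-f_k\|\le\sqrt\gamma\|f_j\|$. With $\pi=\mu_k$ it gives $\|af_{k-1}-f_k\|\le\sqrt{\gamma/p_0}\|f_j\|$ for $j<k\le l$ and $a\in A_k$. Therefore
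\[
\|ag_{k-1}f_j-g_kf_j\|\le3\sqrt{\gamma/p_0}\,\|f_j\|=\|f_j\|/m,
\]
and we take $\mu=f_j$. The sets $\{j,\dots,l\}$ belonging to different maximal intervals are disjoint, so these choices are compatible.

If $k_*<n$, add $k_*+1$ to $J$. By Cauchy--Schwarz, $\rho\le\|\mu_n*\dots*\mu_{k_*+2}\|\,\|f_{k_*+1}\|$, so the first factor is at least $\sqrt\rho$. Apply the construction above to the sequence $\check\mu_n,\check\mu_{n-1},\dots,\check\mu_{k_*+2}$, where $\check\mu(g)=\mu(g^{-1})$. It adds at most $\gamma^{-1}\log(1/\rho)$ indices to $J$. After relabelling, it uses only $g_{k_*+1},\dots,g_n$, and it gives the required inclusion for $g_{i-1}^{-1}A_i^{-1}g_i$. Now take inverses, and set any unassigned $g_i$ equal to $1$.
\end{proof}

The main work is to prove the next result.

\begin{theorem}[structure of almost periods]\label{thm:periods}
There is an absolute constant $C$ such that the following holds. Let $A\ge2$ and $m\ge A^{CA}$. Let $\mu$ be a finitely supported probability measure on a group $G$ with $\|\mu\|^2\ge m^{-A}$, and let $S\subset E(\mu,\|\mu\|/m)$ be symmetric and contain $1$. Then there are a coset nilprogression $HP$, with $P=P(u_1,\dots,u_r;N_1,\dots,N_r)$ and all $N_i\ge1$, and a set $X$ such that, writing $\Gamma=\langle HP\rangle$:
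\begin{enumerate}[(a)]
\item $r\le CA^2\log A$, and the groups $\langle H,u_1,\dots,u_i\rangle/H$, $0\le i\le r$, form a central series of $\Gamma/H$;
\item $HP_{m^{1/3}}$ and $X$ are contained in $\Sigma(\mu)$;
\item $|X|\le A^{CA^2}$, and $X$ is a set of coset representatives for a normal subgroup of $\langle S\rangle$ contained in $\Gamma$;
\item every element of $S$ is controlled by $(HP,X)$.
\end{enumerate}
\end{theorem}

\begin{proof}[Deduction of Theorem \ref{thm:main}]
Take $m=n^{\eps/5}$, $A'=5A/\eps$ and $c=1/(25C)$. Then $\rho\ge m^{-A'}$, and $CA'\log A'\le5Cc\eps\log n=\log m$. Lemma \ref{lem:periods} gives $|J|\le1+18n^{9\eps/10}\log^2n\le n^\eps$ for large $n$. Given $I$, let $S$ consist of $1$ and the elements $(g_i^{-1}ag_{i-1})^{\pm1}$ with $i\in I$, $a\in A_i$. Apply Theorem \ref{thm:periods} with $A'$ in place of $A$. The step is at most $r$ by (a), and the size bound follows from (b) and \eqref{eq:Sigma}.
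\end{proof}

\begin{remark}\label{rem:normal}
Tao \cite[Theorem 1.7]{Tao} proved the following for finite symmetric $S\ni1$. If $|S^k|\le k^d|S|$ with $k$ large in terms of $d$, then $S$ is controlled by a pair $(HP,X)$ with $HP\subset S^{C_dk}$ in $C_d$-normal form and with rank, step and $|X|$ at most $C_d$. In the deduction above, $S^{\lfloor m\rfloor}\subset\Sigma(\mu)$. For fixed $A$ and large $n$ we may therefore take $d=A'+1$ and $k=\lfloor m/C_d\rfloor$. This gives a progression in normal form, of size at most $2/\rho$, with ineffective constants.
\end{remark}

We now fix parameters for the proof of Theorem \ref{thm:periods}:
\begin{gather*}
\theta=A^{-C_1},\quad D=\lceil5A\rceil,\quad K=\theta^{-2D^2},\quad p=\lceil\log K\rceil,\quad q=\lceil\theta^{-2D}\rceil,\\
L=\lceil4A\log m\rceil,\quad\Lambda=L/\theta,\quad\delta=m^{-1/2}.
\end{gather*}
Since $p=O(C_1A^2\log A)$ and $A\ge2$, we can choose the absolute constant $C_1$ so that
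\begin{equation}\label{eq:theta}
\theta p^{20}\le c_1,
\end{equation}
where $c_1>0$ is an absolute constant small enough for all the estimates below. We then choose $C$ large in terms of $C_1$. Writing $m=y^A$, we have $y\ge A^C$ and $\Lambda\le5A^{2+C_1}\log y$. So we may assume that $m$ and $L$ are large and that
\begin{equation}\label{eq:m}
\Lambda^{10^4A}\le m,\qquad\text{and hence}\qquad K\le m^{A/100},\quad\max\{p,q,\Lambda^2\}\le m^{1/100}.
\end{equation}
We may also assume that
\begin{equation}\label{eq:C}
K\le A^{CA^2},\qquad 4p\le CA^2\log A\le m^{1/100}.
\end{equation}
From now on $f_0=\mu/\|\mu\|$ and $\Sigma=\Sigma(\mu)=E(f_0,1)$. Note that $D\le L$ and $|\Sigma|\le2m^A<2^L$. Moreover,
\begin{equation}\label{eq:inside}
E(f,1/2)\subset\Sigma\quad\text{whenever }\|f-f_0\|\le1/4 .
\end{equation}

\section{Proof of Theorem \ref{thm:main}: second step}\label{sec:2}

\begin{lemma}[Euclidean model]\label{lem:flat}
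There are $f\in\ell^2(G)$ with $\|f-f_0\|\le1/4$ and a subspace $V\subset\ell^2(G)$ of dimension less than $D$, with orthogonal projection $\Pi$, such that
\begin{equation}\label{eq:keep}
E(f_0,\delta/\Lambda^2)\subset E(f,\theta^2\delta),
\end{equation}
and such that every $g\in E(f,\delta)$ satisfies
\begin{equation}\label{eq:flat}
\dist(gf-f,V)\le\theta^2\delta,\qquad\|(1-\Pi)g\Pi\|\le\theta^2 .
\end{equation}
\end{lemma}

\begin{proof}
\emph{Construction of $f$.} We build a list of elements $b_1,b_2,\dots$ with weights $w_i\in\{\delta/\Lambda^2,\delta\}$, while updating a function $f$ that is initially $f_0$. Write
\[
Q_0=\{1\},\qquad Q_j=Q_{j-1}\cup b_jQ_{j-1},\qquad\mathcal E_j(\phi)=\sum_{i\le j}w_i^{-2}\|b_i\phi-\phi\|^2 .
\]
We always choose $b_{j+1}\notin Q_jQ_j^{-1}$, so that $|Q_j|=2^j$. In a first phase, we append such elements from $E(f_0,\delta/\Lambda^2)$, with weight $\delta/\Lambda^2$, for as long as possible. In a second phase we alternate two operations, where $j$ is the current length of the list:
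\begin{itemize}
\item replace $f$ by the minimizer over $\phi\in\ell^2(G)$ of $\mathcal E_j(\phi)+L^4\|\phi-f\|^2$;
\item stop if $E(f,\delta)\subset Q_jQ_j^{-1}$, and otherwise append an element of $E(f,\delta)\setminus Q_jQ_j^{-1}$ with weight $\delta$.
\end{itemize}
The minimizer exists because the functional is a continuous coercive quadratic. Appending an element raises the energy of $f$ by at most $1$, and minimizing does not raise it. Hence at all times
\begin{equation}\label{eq:energy}
\mathcal E_j(f)\le j,\qquad\|b_if-f\|\le\sqrt j\,w_i\quad(i\le j).
\end{equation}
Before the list reaches length $L$ there are at most $L$ minimizations, and each moves $f$ by at most $L^{-3/2}$. So $\|f-f_0\|\le1/4$. If the list reached length $L$, we would have $Q_L\subset E(f,L^{3/2}\delta)\subset\Sigma$ by \eqref{eq:inside}, contradicting $|\Sigma|<2^L$. The process therefore stops with $j<L$.

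Let $U=\{1,b_1^{\pm1},\dots,b_j^{\pm1}\}$. By the stopping rule, $E(f,\delta)\subset U^{2L}$. Every element of $E(f_0,\delta/\Lambda^2)$ is a word of length at most $2L$ in the letters of the first phase. By \eqref{eq:energy} it moves $f$ by at most $2L^{3/2}\delta/\Lambda^2\le\theta^2\delta$, which proves \eqref{eq:keep}. Finally, put
\[
\Delta=\sum_{i\le j}a_i(2-b_i-b_i^{-1}),\qquad a_i=(\delta/w_i)^2\in[1,\Lambda^4].
\]
The Euler--Lagrange equation of the last minimization reads $\Delta f=\delta^2L^4(f_{\rm old}-f)$. Thus
\begin{equation}\label{eq:harmonic}
\|\Delta f\|\le L^{5/2}\delta^2 .
\end{equation}

\emph{Construction of $V$.} We choose orthonormal vectors $v_1,v_2,\dots$ greedily. Given $v_1,\dots,v_k$, consider the vectors $(uf-f)/\delta$ and $uv_i$, where $u\in U$ and $i\le k$. All have norm at most $\sqrt L$. If one of them is at distance more than $\Lambda^{-10}$ from the span of $v_1,\dots,v_k$, let $v_{k+1}$ be its normalized component orthogonal to that span. Otherwise stop. Since $\Lambda^{10}(2+D\sqrt L)\le\Lambda^{13}$, induction gives, for $k\le D$, a representation
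\begin{equation}\label{eq:coeff}
v_k=\delta^{-1}\sum_{y\in U^k}c_y\,yf,\qquad\sum_yc_y=0,\qquad\sum_y|c_y|\le\Lambda^{13k}.
\end{equation}

Suppose that $v_1,\dots,v_D$ all get defined. Let $\xi$ be a standard Gaussian vector in the span of $\{xyf:x\in\Sigma,\ y\in U^D\}$, and put
\[
\zeta=\xi+100Lf,\qquad\Phi(x)=\langle\zeta,xf\rangle .
\]
With probability at least $1-2^{L+2}\exp(-L^2/2)\ge1/2$,
\begin{equation}\label{eq:event}
|\langle\xi,xf\rangle|\le L\|f\|\quad\text{and}\quad|\langle\xi,x\Delta f\rangle|\le L\|\Delta f\|\qquad\text{for all }x\in\Sigma .
\end{equation}
Assume \eqref{eq:event}, and let $x$ maximize $\Phi$ on $\Sigma$. The inequality $\Phi(x)\ge\Phi(1)$ gives
\[
50L\|xf-f\|^2=100L\langle f,f-xf\rangle\le\langle\xi,xf-f\rangle\le\tfrac52L .
\]
So $x\in E(f,1/4)$, and $xU^D\subset E(f,1/4+D\sqrt L\,\delta)\subset\Sigma$. Consequently $F(y):=\Phi(x)-\Phi(xy)$ is non-negative on $U^D$, and $F(1)=0$. For $y\in U^{D-1}$, \eqref{eq:harmonic} and \eqref{eq:event} give
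\[
\sum_{i\le j}a_i\big(F(yb_i)+F(yb_i^{-1})-2F(y)\big)=\langle\zeta,xy\Delta f\rangle\le126L\|\Delta f\|\le\Lambda^4\delta^2 .
\]
By non-negativity, $F(yu)\le2L\Lambda^4F(y)+\Lambda^4\delta^2$ for all $u\in U$. It follows by induction that $0\le F\le\Lambda^{6k}\delta^2$ on $U^k$ for $k\le D$. Together with \eqref{eq:coeff} and \eqref{eq:m}, this yields
\begin{equation}\label{eq:small}
|\langle\zeta,xv_k\rangle|\le\Lambda^{19D}\delta\le m^{-1/4}\qquad(1\le k\le D).
\end{equation}
So with probability at least $1/2$, some $x\in\Sigma$ satisfies \eqref{eq:small}. For a fixed $x$, however, the $D$ variables $\langle\zeta,xv_k\rangle$ are independent Gaussians of variance one. A union bound gives
\[
\tfrac12\le|\Sigma|\,m^{-D/4}\le2m^{-A/4},
\]
which is false.

The greedy process therefore stops at a subspace $V$ of dimension less than $D$. For $u\in U$ we have $\dist(uf-f,V)\le\Lambda^{-10}\delta$ and $\|(1-\Pi)u\Pi\|\le\sqrt D\Lambda^{-10}$. The function $g\mapsto\|(1-\Pi)g\Pi\|$ is subadditive, so it is at most $\Lambda^{-8}$ on $U^{2L}$. If $g=y_1\cdots y_{2L}$ with $y_i\in U$, then
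\[
gf-f=\sum_iy_1\cdots y_{i-1}(y_if-f).
\]
Each term lies within $(\Lambda^{-10}+\Lambda^{-8}\sqrt L)\delta$ of $V$. This proves \eqref{eq:flat}.
\end{proof}

Fix $f$ and $V$ from the lemma, and write $E=E(f,\delta)$, a subset of $\Sigma$. Let $Z$ consist of $f/\delta$ and the unit ball of $V$. Define length functions
\[
\nu_0(g)=\sup_{z\in Z}\|gz-z\|,\qquad\nu(g)=\min\{1,\nu_0(g)\},
\]
and put $B(s)=\{g:\nu(g)<s\}$ for $s\le1$. Then $B(1)\subset E$.

\begin{lemma}\label{lem:nu}
The function $\nu$ has the following properties.
\begin{enumerate}[(i)]
\item $\nu(h^{-1}gh)\le3\nu(g)+\theta$ for all $g\in G$ and $h\in E$.
\item $\nu(g^2)\ge2\nu(g)-\nu(g)^2-\theta$ whenever $\nu(g)<1/2$.
\item $E$ can be partitioned into at most $K$ classes so that $\nu(g^{-1}h)<\theta$ for $g,h$ in the same class. In particular $|B(1)|\le K|B(\theta)|$.
\item If $g,g^2,\dots,g^q\in E(f,\theta^2\delta)$, then $g^k\in B(\theta)$ for some $1\le k\le q$.
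\end{enumerate}
\end{lemma}

\begin{proof}
For $h\in E$ and $z\in Z$, the vector $(h-1)z$ has norm at most $\nu_0(h)\le2$ and lies within $\theta^2$ of $V$. Hence
\[
\|(g-1)(h-1)z\|\le\nu_0(g)\nu_0(h)+2\theta^2 .
\]
Now (i) follows from $(g-1)h=(g-1)+(g-1)(h-1)$, and (ii) follows from $g^2-1=2(g-1)+(g-1)^2$.

For (iii), send $g\in E$ to $(\Pi(gf-f)/\delta,\ \Pi g|_V)$. This point lies in the unit ball of $V\oplus\operatorname{End}(V)$, normed by the maximum of the two norms. That ball is covered by at most $(9/\theta)^{D+D^2}\le K$ sets of diameter $\theta/2$. If $g$ and $h$ are sent to the same set, then $\nu(g^{-1}h)\le\theta/2+2\theta^2<\theta$.

For (iv) we first make $V$ more nearly invariant by averaging, as one does for approximate representations \cite{Ka}. Applying \eqref{eq:flat} to $h$ and $h^{-1}$ shows that $\|h\Pi h^{-1}-\Pi\|\le2\theta^2$ for $h\in E$. So the self-adjoint operator $\Pi_1=q^{-1}\sum_{k=0}^{q-1}g^k\Pi g^{-k}$ satisfies
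\[
\|\Pi_1-\Pi\|\le2\theta^2,\qquad\|g\Pi_1-\Pi_1g\|\le1/q .
\]
Its spectrum lies within $2\theta^2$ of $\{0,1\}$. Let $\Pi_2$ be the spectral projection for the part near $1$, and let $V_2$ be its range. Then $\|\Pi_2-\Pi_1\|\le2\theta^2$ and $\|\Pi_2-\Pi\|\le4\theta^2$, so $\dim V_2=\dim V$. The operator $Y=(1-\Pi_2)g\Pi_2$ obeys
\[
\|Y\|=\|Y\Pi_2-\Pi_2Y\|\le\|Y\Pi_1-\Pi_1Y\|+4\theta^2\|Y\|\le1/q+4\theta^2\|Y\| .
\]
Thus $\|Y\|\le2/q$, and the singular values of $\Pi_2g|_{V_2}$ lie in $[1-2/q,1]$. Polar decomposition gives an orthogonal map $O$ of $V_2$ with $\|gv-Ov\|\le4/q$ for unit $v\in V_2$. Telescoping gives $\|g^kv-O^kv\|\le4k/q$.

By Dirichlet's theorem, applied to the eigenvalues of $O$, there is $1\le k\le(30/\theta)^D$ with $\|O^k-1\|\le\theta/4$. For this $k$ we have $4k/q\le\theta/4$. Hence $\|(g^k-1)\Pi\|\le\theta/2+8\theta^2<\theta$. Since also $g^k\in E(f,\theta^2\delta)$, we obtain $\nu(g^k)<\theta$.
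\end{proof}

\section{Proof of Theorem \ref{thm:main}: third step}\label{sec:3}

Lemma \ref{lem:nu} says nothing below the scale $\theta$. We remove this restriction by Gleason's convolution argument.

\begin{lemma}\label{lem:gleason}
There are a length function $|\cdot|$ on $G$ and a number $1\le M=O(p^6)$ such that:
\begin{enumerate}[(i)]
\item $|g|\le3M\nu(g)$ for all $g$, and $|g|\le1$ implies $g\in B(1)$;
\item $|[g,h]|\le|g||h|$ whenever $|g|,|h|\le1$;
\item $k|g|\le M|g^k|$ whenever $k\ge1$ and $k|g|\le1$.
\end{enumerate}
\end{lemma}

Let $\tau(g)$ be the least $k\ge1$ with $\nu(g^k)\ge1/3$, or $\infty$ if there is none. The \emph{escape norm} of $g$ is $e(g)=1/\tau(g)$. It is symmetric, and $e\le3\nu$.

\begin{claim}\label{claim:escape}
For $g\in G$, $j\ge1$ and $h\in B(1)$,
\[
\nu(g^j)\le6je(g)+6\theta,\qquad e(h^{-1}gh)\le100e(g).
\]
\end{claim}

\begin{proof}
We first show that if $x,\dots,x^N\in B(1/3)$, then $\nu(x)\le\max\{3/N,6\theta\}$. Let $2^k\le N<2^{k+1}$, put $a_i=\nu(x^{2^i})$, and suppose that $a_0>6\theta$. Lemma \ref{lem:nu}(ii) gives $a_{i+1}\ge\frac32a_i$ for $i<k$. Hence $\sum_{i<k}a_i\le2/3$ and $\sum_{i<k}\theta/a_i\le1/2$. Using that inequality again,
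\[
\frac13>a_k\ge2^ka_0\prod_{i<k}\Big(1-\frac{a_i}2-\frac\theta{2a_i}\Big)\ge\frac5{12}2^ka_0 .
\]
So $a_0\le3/N$.

The first assertion of the claim is trivial if $je(g)\ge1/2$. Otherwise apply the above to $x=g^j$ and $N=\lceil\tau(g)/j\rceil-1\ge\tau(g)/(2j)$, letting $N\to\infty$ if $\tau(g)=\infty$. For the second, suppose that $k=\tau(h^{-1}gh)$ is finite. Then $1/3\le3\nu(g^k)+\theta\le18ke(g)+19\theta$, so $1/k\le100e(g)$.
\end{proof}

Call a length function $\omega$ \emph{admissible} if $\omega(g)<1$ implies $\nu(g)<1/100$.

\begin{claim}\label{claim:bump}
For admissible $\omega,\omega'$ there is a probability measure $\phi$ such that $2e(g)\le\|(g-1)\phi\|_1$ for all $g$, and
\[
\|(h-1)(g-1)\phi\|_1\le36p^2\,\omega(g)\max_{y\in B(1)}\omega'(y^{-1}hy)
\]
for all $g,h$ with $\nu(g)\le1/2$.
\end{claim}

\begin{proof}
Let $\chi(x)=\max_{y\in B(\theta)}(1-\omega(xy^{-1}))_+$. This function equals $1$ on $B(\theta)$, vanishes outside $B(1/50)$, and satisfies $\|g\chi-\chi\|_\infty\le\omega(g)$. By H\"older's inequality and Lemma \ref{lem:nu}(iii),
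\[
\sum\chi^{p-1}\le\Big(\frac{|B(1)|}{\sum\chi^p}\Big)^{1/p}\sum\chi^p\le K^{1/p}\sum\chi^p\le3\sum\chi^p .
\]
Since $|a^p-b^p|\le p|a-b|(a^{p-1}+b^{p-1})$ for $a,b\ge0$, the probability measure $\psi=\chi^p/\sum\chi^p$ satisfies $\|(g-1)\psi\|_1\le6p\,\omega(g)$. Define $\psi'$ in the same way from $\omega'$, and let $\phi=\psi*\psi'$.

The measure $\phi$ is supported in $B(1/25)$. If $\tau(g)$ is finite, then $g^{\tau(g)}\phi$ and $\phi$ have disjoint supports, so $2\le\tau(g)\|(g-1)\phi\|_1$. This proves the first assertion. The second follows from
\[
(h-1)(g-1)\phi=\sum_y\big((g-1)\psi\big)(y)\cdot y\,(y^{-1}hy-1)\psi',
\]
where only $y\in B(1)$ contribute.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:gleason}]
For $\kappa\ge0$ define the length function
\[
\ell_\kappa(g)=\inf\Big\{\sum_i(e(x_i)+\kappa):g=x_1\cdots x_j,\ j\ge0\Big\},
\]
and write $\ell=\ell_0$. Clearly $\ell\le e$. Put $\alpha=1/(3\cdot10^8p^2)$, so that $\theta\le\alpha$ by \eqref{eq:theta}. We claim that
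\begin{equation}\label{eq:compare}
e\le M_0\ell,\qquad M_0:=2/\alpha .
\end{equation}

Fix $\kappa>0$, and let $M_\kappa$ be the least number $\ge1$ with $e\le M_\kappa\ell_\kappa$. It is finite because $\ell_\kappa(g)\ge\kappa$ for $g\ne1$. By Claim \ref{claim:escape}, $\omega=1000M_\kappa\ell_\kappa$ is admissible. So is $\omega'=100\nu$. Let $\phi$ be given by Claim \ref{claim:bump}.

Consider $g$ with $a:=e(g)+\kappa\le\alpha$, and let $k=\lceil\alpha/a\rceil$. Then $\nu(g)\le1/2$ and $ke(g)\le2\alpha$. For $0\le j<k$ and $y\in B(1)$, Lemma \ref{lem:nu}(i) and Claim \ref{claim:escape} give $\nu(y^{-1}g^jy)\le18ke(g)+19\theta\le55\alpha$. Therefore
\[
\|(g^j-1)(g-1)\phi\|_1\le36p^2\cdot1000M_\kappa a\cdot5500\alpha\le M_\kappa a .
\]
The identity $g^k-1=k(g-1)+\sum_{j<k}(g^j-1)(g-1)$ now gives
\[
\|(g-1)\phi\|_1\le2/k+M_\kappa a\le(2/\alpha+M_\kappa)(e(g)+\kappa).
\]
The resulting bound is trivially true when $e(g)+\kappa>\alpha$. Its left side is subadditive in $g$, so for all $g$
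\[
2e(g)\le\|(g-1)\phi\|_1\le(2/\alpha+M_\kappa)\ell_\kappa(g).
\]
Hence $M_\kappa\le1/\alpha+M_\kappa/2$, that is, $M_\kappa\le M_0$. Letting $\kappa\to0$ proves \eqref{eq:compare}.

Set $M=3600p^2(1000M_0)^2$ and $|g|=M\ell(g)$. Then $|g|\le Me(g)\le3M\nu(g)$. If $|g|\le1$, then $e(g)\le M_0/M$, so $\nu(g)\le1/2$ by Claim \ref{claim:escape}. This proves (i).

For (ii), use Claim \ref{claim:bump} with $\omega=\omega'=1000M_0\ell$, which is admissible by \eqref{eq:compare}. Claim \ref{claim:escape} implies $\ell(y^{-1}hy)\le100\ell(h)$ for $y\in B(1)$. So for $|g|,|h|\le1$,
\[
2e([g,h])\le\|(gh-hg)\phi\|_1=\|(g-1)(h-1)\phi-(h-1)(g-1)\phi\|_1\le2M\ell(g)\ell(h).
\]
As $\ell\le e$, this gives (ii).

For (iii) we may assume that $\tau=\tau(g)$ is finite, since otherwise $|g|=0$. We have $e(g^\tau)=1$. Dividing $\tau$ by $k$ with remainder, we get
\[
1/M_0\le\ell(g^\tau)\le(\tau/k)\ell(g^k)+k\ell(g).
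\]
Here $k\ell(g)\le1/M\le1/(2M_0)$. Thus $k\ell(g)\le k/\tau\le2M_0\ell(g^k)$, and (iii) follows.
\end{proof}

Let $H=\{g:|g|=0\}$. This is a subgroup contained in $B(1)$, so it is finite. By Lemma \ref{lem:gleason}(ii) it is normalized by every $g$ with $|g|\le1$. Put $t=1/(128Mp^2)$. By \eqref{eq:theta},
\begin{equation}\label{eq:t}
24M^2\theta\le t .
\end{equation}
The \emph{weight} of a word is the sum of the lengths $|\cdot|$ of its letters.

\begin{lemma}\label{lem:basis}
There are $u_1,\dots,u_d$, with $d<2p$ and $0<|u_i|\le t$, such that the groups $\langle H,u_1,\dots,u_i\rangle/H$ form a central series of $\Gamma/H$, where $\Gamma=\langle H,u_1,\dots,u_d\rangle$, and
\[
B(4\theta)\subset H\,P(u_1,\dots,u_d;1/|u_1|,\dots,1/|u_d|).
\]
\end{lemma}

\begin{proof}
We begin with an observation. If a word of weight $s\le1$ is rearranged, then the length of its value changes by at most $s^2$. Indeed, for one adjacent swap,
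\[
(xbay)^{-1}(xaby)=[a,b]\,[[a,b],y]
\]
has length at most $2|a||b|$, and each pair of letters needs to be swapped at most once.

Given $u_1,\dots,u_i$, call an element $g$ of the finite set $\{|g|\le t\}$ \emph{$i$-good} if it is the product of an element of $H$ and a word in $u_1^{\pm1},\dots,u_i^{\pm1}$ of weight at most $8p|g|$. If some element of this set is not $i$-good, let $u_{i+1}$ be a shortest such element. Then $0<|u_1|\le|u_2|\le\cdots$.

Suppose that $u_1,\dots,u_{2p}$ all get defined. Let $n_i$ be the power of two with $t/2<n_i|u_i|\le t$. Then $n_k$ divides $n_i$ for $i<k$. The $4^p>K$ products
\[
u_1^{\eps_1n_1}\cdots u_{2p}^{\eps_{2p}n_{2p}},\qquad\eps_i\in\{0,1\},
\]
have length at most $2pt\le1$, so they lie in $E$. By Lemma \ref{lem:nu}(iii), two of them, $x$ and $x'$ with different exponent vectors $\eps$ and $\eps'$, satisfy $|x^{-1}x'|\le3M\theta$. Put $c_i=\eps_i'-\eps_i$, and let $k$ be the largest index with $c_k\ne0$. We may assume that $c_k=1$. Define
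\[
g=u_k\prod_{i<k}u_i^{c_in_i/n_k}.
\]
Then $n_k|g|\le2pt\le1$. The word $x^{-1}x'$ has weight at most $4pt$, and it can be rearranged so that after cancellation it spells $g^{n_k}$. Lemma \ref{lem:gleason}(iii) and \eqref{eq:t} give
\[
n_k|g|\le M|g^{n_k}|\le M(3M\theta+16p^2t^2)\le t/4 .
\]
Hence $|g|<|u_k|/2$. By the choice of $u_k$, the element $g$ is $(k-1)$-good, through a word of weight at most $4p|u_k|$. The product over $i<k$ in the definition of $g$ has weight at most $2pt/n_k\le4p|u_k|$. So $u_k$ is itself $(k-1)$-good, a contradiction.

The process therefore stops at some $d<2p$. Every $g\in B(4\theta)$ has $|g|\le12M\theta\le t$, so it is $d$-good, through a word of weight at most $8pt\le1$. This gives the inclusion. Finally, $|[u_i,u_j^{\pm1}]|\le t|u_i|<|u_i|$ for all $i,j$. These commutators are thus $(i-1)$-good, and lie in $\langle H,u_1,\dots,u_{i-1}\rangle$. This gives the central series.
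\end{proof}

\section{Proof of Theorem \ref{thm:main}: fourth step}\label{sec:4}

We prove Theorem \ref{thm:periods} by induction on $\lfloor A\rfloor$, for all $G,m,\mu,S$ at once. Keep the objects constructed above, and put $R=\lfloor m^{0.49}\rfloor$ and $R'=\lfloor m^{0.4}\rfloor$. By \eqref{eq:m} and \eqref{eq:keep},
\begin{equation}\label{eq:ball}
S^R\subset E(f_0,\delta/\Lambda^2)\subset E(f,\theta^2\delta).
\end{equation}

\begin{claim}
There is a subgroup $W$, normalized by $S$, with $B(\theta)\subset W\subset\Gamma$.
\end{claim}

\begin{proof}
For $0\le j\le2p$, let $W_j$ be generated by the sets $y^{-1}B(\theta)y$ with $y\in S^j$. By Lemma \ref{lem:nu}(i) these generators lie in $B(4\theta)$, so $W_j\subset\Gamma$. If $W_j=W_{j+1}$ for some $j$, take $W=W_j$.

Otherwise, for each $1\le j\le2p$ choose one of the generators $x_j$ of $W_j$ outside $W_{j-1}$. The $4^p>K$ products $x_{2p}^{\eps_{2p}}\cdots x_1^{\eps_1}$, with $\eps_j\in\{0,1\}$, lie in $B(8p\theta)\subset E$. They lie in different left cosets of $W_0$: if $j$ is the largest index at which two such products $x,x'$ differ, then $x^{-1}x'\in W_{j-1}x_j^{\pm1}W_{j-1}$. This contradicts Lemma \ref{lem:nu}(iii).
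\end{proof}

Let $\bar G=\langle S\rangle/(\langle S\rangle\cap W)$, and let $\bar S$ be the image of $S$. Since $2R'q\le R$, parts (iii) and (iv) of Lemma \ref{lem:nu}, together with \eqref{eq:ball}, show that
\begin{equation}\label{eq:quotient}
|\bar S^R|\le K,\qquad\text{and every element of }\bar S^{2R'}\text{ has order at most }q .
\end{equation}

\begin{claim}\label{claim:finite}
We have $\bar G=\bar S^R$.
\end{claim}

\begin{proof}
If $A<12$, then $K\le m^{0.12}<R$. Two consecutive balls $\bar S^j,\bar S^{j+1}$ with $j<R$ then coincide, and we are done. This case does not use the induction hypothesis.

Let $A\ge12$. By \eqref{eq:quotient} there is $0\le j<R'$ with $|\bar S^{j+1}|\le K^{1/R'}|\bar S^j|$. Let $\bar\mu$ be uniform on $\bar S^j$. For $s\in\bar S$,
\[
\frac{\|s\bar\mu-\bar\mu\|^2}{\|\bar\mu\|^2}\le2(K^{1/R'}-1)\le\frac{4p}{R'}\le m^{-1/3}.
\]
Put $\bar m=m^{1/6}$ and $\bar A=A/6\ge2$. Then $\bar S\subset E(\bar\mu,\|\bar\mu\|/\bar m)$, and
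\[
\bar m\ge A^{CA/6}\ge\bar A^{C\bar A},\qquad\|\bar\mu\|^{-2}\le K\le m^{A/100}\le\bar m^{\bar A}.
\]
So the induction hypothesis applies in $\bar G$. Parts (a) and (c) of Theorem \ref{thm:periods} give
\[
\bar G=\bar X\,\bar H\,\langle\bar u_1\rangle\cdots\langle\bar u_{\bar r}\rangle,
\]
where $\bar r\le m^{1/100}$ by \eqref{eq:C}. By part (b) and \eqref{eq:Sigma}, the sets $\bar X,\bar H$ and the elements $\bar u_i$ lie in $\Sigma(\bar\mu)\subset\bar S^{2R'}$. By \eqref{eq:quotient}, each $\bar u_i$ has order at most $q$. Every element of $\bar G$ therefore has word length at most $2R'(2+\bar rq)\le R$.
\end{proof}

Choose a set $X\subset S^R$ of coset representatives for $\langle S\rangle\cap W$ in $\langle S\rangle$. Then $X\subset\Sigma$ and $|X|\le K$, which proves (c). Each $s\in S$ permutes the cosets, and so defines a permutation $\sigma_s$ of $X$. By \eqref{eq:ball},
\[
T:=\{\sigma_s(x)^{-1}sx:s\in S,\ x\in X\}\subset\Gamma\cap E(f,3\theta^2\delta).
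\]

We enlarge the progression of Lemma \ref{lem:basis} to contain $T$, using Chang's covering argument \cite{Ch}. Start with $Y_0=\{1\}$. If some $z\in T$ lies outside $Y_iB(\theta)Y_i^{-1}$, put $z_{i+1}=z$ and $Y_{i+1}=Y_i\cup zY_i$. By induction $|Y_i|=2^i$, and distinct $y,y'\in Y_i$ satisfy $\nu(y^{-1}y')\ge\theta$. For $i\le2p$ we have $Y_i\subset E(f,6p\theta^2\delta)\subset E$. So by Lemma \ref{lem:nu}(iii) the process stops at some $k<2p$, and then $T\subset Y_kB(\theta)Y_k^{-1}$. Define
\[
P=P(u_1,\dots,u_d,z_1,\dots,z_k;\ 1/|u_1|,\dots,1/|u_d|,2,\dots,2).
\]
As $H$ is normal in $\Gamma$, we have $T\subset HP$, which proves (d). The rank is less than $4p$. The $z_i$ already lie in $\Gamma$, so $\langle HP\rangle=\Gamma$, and (a) follows from Lemma \ref{lem:basis} and \eqref{eq:C}.

It remains to bound the dilate in (b). Let $\lambda=m^{1/3}$, and consider a word representing an element of $P_\lambda$. It has at most $2k\lambda$ letters $z_i^{\pm1}$, each in $E$. These letters separate at most $2k\lambda+1$ runs of letters $u_i^{\pm1}$, of total weight at most $d\lambda$. Cut each run into blocks of weight at most $1$, all but the last having weight at least $1/2$. The value of each block lies in $E$ by Lemma \ref{lem:gleason}(i), and $H\subset E$. So every element of $HP_\lambda$ is a product of at most $4k\lambda+2d\lambda+2\le14p\lambda$ elements of $E$. Since $14p\lambda\delta\le1/2$, \eqref{eq:inside} gives $HP_\lambda\subset\Sigma$.

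This completes the proofs of Theorems \ref{thm:periods} and \ref{thm:main}.\qed

\section{Proof of Theorem \ref{thm:forward}}\label{sec:forward}

Let $C$ be the constant of Theorem \ref{thm:periods}. Take $c=1/(25C)$, $s_0>2^{4C}$ and $k_0$ large, and suppose that $\rho$ exceeds both terms of the maximum. Put
\[
m=k^{1/5},\qquad A=\max\Big\{2,\frac{\log(1/\rho)}{\log m}\Big\}.
\]
Then $\rho\ge m^{-A}$ and $A\le5c\log k/\log\log k$, so $m\ge A^{CA}$. Lemma \ref{lem:periods} gives $|J|\le1+18k^{9/10}\log^2k<k$. Hence one of the given intervals, say $I=\{j+1,\dots,l\}$, misses $J$.

Apply Theorem \ref{thm:periods} to the set $S$ consisting of $1$ and the elements $(g_i^{-1}ag_{i-1})^{\pm1}$ with $i\in I$, $a\in A_i$. Let $F_2$ be the normal subgroup of $\langle S\rangle$ from (c), and let $F_1=F_2\cap H$. Then $F_2/F_1$ is nilpotent, and $|F_1|\le2/\rho<s$. The index of $F_2$ is at most $A^{CA^2}$. If $A=2$ this is $2^{4C}<s$. If $A>2$ it is at most $m^A=1/\rho<s$. Thus $\langle S\rangle$ is $s$-tame.

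The product $A_I$ is contained in $g_l\langle S\rangle g_j^{-1}$, so $\langle A_I^{-1}A_I\rangle\subset g_j\langle S\rangle g_j^{-1}$. Subgroups of $s$-tame groups are $s$-tame. This contradicts the hypothesis on $I$.\qed

\begin{thebibliography}{99}

\bibitem{BB} O. Becker and E. Breuillard, \emph{Uniform spectral gaps, non-abelian Littlewood--Offord and anti-concentration for random walks}, arXiv:2512.15364.

\bibitem{BGT} E. Breuillard, B. Green and T. Tao, \emph{The structure of approximate groups}, Publ. Math. IH\'ES 116 (2012), 115--221.

\bibitem{Ch} M.-C. Chang, \emph{A polynomial bound in Freiman's theorem}, Duke Math. J. 113 (2002), 399--419.

\bibitem{E} P. Erd\H os, \emph{On a lemma of Littlewood and Offord}, Bull. Amer. Math. Soc. 51 (1945), 898--902.

\bibitem{Gr} M. Gromov, \emph{Almost flat manifolds}, J. Differential Geom. 13 (1978), 231--241.

\bibitem{JS} T. Ju\v skevi\v cius and G. \v Semetulskis, \emph{Optimal Littlewood--Offord inequalities in groups}, arXiv:1707.01085.

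\bibitem{Ka} D. Kazhdan, \emph{On $\eps$-representations}, Israel J. Math. 43 (1982), 315--323.

\bibitem{Kl} B. Kleiner, \emph{A new proof of Gromov's theorem on groups of polynomial growth}, arXiv:0710.4593.

\bibitem{LO} J. E. Littlewood and A. C. Offord, \emph{On the number of real roots of a random algebraic equation. III}, Mat. Sbornik 12 (1943), 277--286.

\bibitem{Ng} H. H. Nguyen, \emph{Anti-concentration of inhomogeneous random walks}, arXiv:1508.01393.

\bibitem{NgV} H. H. Nguyen and V. Vu, \emph{Optimal inverse Littlewood--Offord theorems}, arXiv:1004.3967.

\bibitem{Oz} N. Ozawa, \emph{A functional analysis proof of Gromov's polynomial growth theorem}, arXiv:1510.04223.

\bibitem{SSz} A. S\'ark\"ozy and E. Szemer\'edi, \emph{\"Uber ein Problem von Erd\H os und Moser}, Acta Arith. 11 (1965), 205--208.

\bibitem{ST} Y. Shalom and T. Tao, \emph{A finitary version of Gromov's polynomial growth theorem}, arXiv:0910.4148.

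\bibitem{Tao} T. Tao, \emph{Inverse theorems for sets and measures of polynomial growth}, arXiv:1507.01276.

\bibitem{TV} T. Tao and V. Vu, \emph{Inverse Littlewood--Offord theorems and the condition number of random discrete matrices}, Ann. of Math. 169 (2009), 595--632.

\bibitem{TiV} P. H. Tiep and V. Vu, \emph{Non-abelian Littlewood--Offord inequalities}, Adv. Math. 302 (2016), 1233--1250.

\bibitem{Q1} \emph{The quantitative structure of approximate groups}, arXiv:2612.19666.

\bibitem{Q2} \emph{Convex models and quantitative structures of approximate groups}, arXiv:2612.50744.

\bibitem{Q3} \emph{A sharp dimension bound for the space of Lipschitz harmonic functions on a vertex-transitive graph}, arXiv:2612.31164.

\end{thebibliography}

\end{document}
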